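\documentclass[aps,onecolumn,showkeys]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\jx}{\langle x\rangle}
\newcommand{\Id}{\mathrm{Id}}

\begin{document}

\title{Unique decomposition of sums of strongly confined Langevin processes
in N dimensions under non-Gaussian, correlated measurement noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Stationary Langevin processes of arbitrary dimension are considered which have
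elliptic diffusion and a superlinear restoring force and which satisfy a Lie
bracket condition. The generating functional of such a process is shown to be
prime. As a consequence, the law of a noisy sum of independent processes of this
kind determines their number and their individual laws, up to additive constants.
The stationary measurement noise may be any sum of independent bounded, infinitely
divisible and finitely dependent terms with finite exponential moments. No
separation of time scales is required. If the law is known at all times, detailed
balance is not required either. For equidistant samples the result holds at every
step under detailed balance, and outside a countable, process-dependent set of
steps if detailed balance holds to leading order at infinity. For fully observed
processes the bracket condition is verified for constant diffusion with any
polynomial drift that does not decouple, and for generic quadratic diffusion
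without a parametric form of the drift.
\end{abstract}

\keywords{Measurement noise, Langevin processes, Identifiability}

\maketitle

\section{Introduction}

Drift and diffusion functions of a Langevin process can be read off from the
conditional moments of its increments \cite{friedrich11}. An experiment, however,
records the process together with measurement noise. It then has to be decided
which fluctuations belong to the dynamics and which to the instrument.

Existing approaches decide this by a model of the noise. Uncorrelated Gaussian
noise is treated in \cite{boettcher06} and, more recently, in \cite{ruzayqat26}.
Lehle admits Ornstein-Uhlenbeck noise, first in one dimension \cite{lehle11} and
then for polynomial drift and diffusion functions in $N$ dimensions
\cite{lehle12}. The noise has to relax much faster than the signal. In
\cite{scholz15} the polynomial ansatz is removed, while the noise model and the
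separation of time scales are kept. The closest rigorous results are those of
Gassiat, Le~Corff and Leh\'ericy \cite{gassiat20,gassiat22}. They identify a
light-tailed, dependent signal under noise of unknown distribution, provided that
the noise values at different times are independent.

Behind these works lies the question whether the dynamics can be identified when
the noise is neither Gaussian, nor fast, nor independent in time, and when other
nonlinear processes are mixed into the same record. Here this question is answered
positively for elliptic Langevin processes with a superlinear restoring force that
satisfy a bracket condition. The dimension is arbitrary, and probability currents
are allowed.

The reason is of an arithmetic nature. Generating functionals multiply when
independent processes are added. Theorem~\ref{thm:prime} states that the
functional of a process of the above class is \emph{prime}: if it divides a
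product, it divides one of the factors. The process therefore cannot be shared out
between a different signal and a different noise. This gives the uniqueness of the
decomposition, Theorem~\ref{thm:unique}, for all stationary noises with
exponential moments that do not themselves have such a factor. Bounded noise of any
amplitude and any memory is an example. The results hold for the law at all times.
For equidistant samples they need detailed balance, or an asymptotic form of it and
a non-exceptional step. They concern uniqueness only, and no estimation rate is
claimed.

Several ideas are taken from elsewhere. Complex zeros and Hadamard's theorem are
used for identification in \cite{gassiat20,gassiat22}. That irreducible zero sets
permit blind deconvolution is the principle of the zero sheets of Lane and Bates
\cite{lane87}. The Lie algebra used below is a variant of the estimation algebra
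of nonlinear filtering \cite{hazewinkel82}, and its analysis by quadratic forms and
Euler operators is in the spirit of that theory \cite{chiou94}. The realization of
brackets in a free nilpotent group comes from control theory \cite{sussmann87}.
The new step is to use complex pulse trains, together with the Taylor-It\^o
expansion on which \cite{lehle12} is based, to show that zero sheets cannot cross.
Mixing, on the other hand, forces different sheets to cross. So there is only one.

Sections \ref{sec:process} and \ref{sec:noise} specify the processes and the
noise. Section \ref{sec:noisy} states the theorems and reduces primality to a
property of single zeros. This property is proved for continuous time in
Sec.~\ref{sec:pulses} and for equidistant samples in Sec.~\ref{sec:sampling}.
Signals and noise are separated in Sec.~\ref{sec:extract}, and examples follow in
Sec.~\ref{sec:examples}. The appendices contain the semigroup estimates and the
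verification of the bracket condition.

\section{Stochastic process}
\label{sec:process}

Let $X(t)\in\R^m$ solve the It\^o-Langevin equation
\begin{equation}
dX=b(X)\,dt+\sqrt{a(X)}\,dW
\end{equation}
with smooth drift $b=D^{(1)}$ and diffusion $a=D^{(2)}$. Its generator is
$L=b\cdot\nabla+\frac12\sum a_{ij}\partial_i\partial_j$ and its transition
semigroup is $P_t$. The abbreviations $\Gamma(u,v)=\nabla u\cdot a\nabla v$ and
$\jx=(1+|x|^2)^{1/2}$ will be used. Throughout, it is assumed that for some
$\kappa\ge0$, some $p>2\kappa+1$ and positive constants $c,C,C_\alpha$
\begin{equation}
\begin{aligned}
a(x)&\ge c\jx^{2\kappa}\Id, & |\partial^\alpha a(x)|&\le C_\alpha\jx^{2\kappa-|\alpha|},\\
x\cdot b(x)&\le C-c|x|^{p+1},\qquad & |\partial^\alpha b(x)|&\le C_\alpha\jx^{p-|\alpha|}.
\end{aligned}
\label{confine}
\end{equation}
Put $q=p+1-2\kappa$, so that $q>2$. A cubic restoring force with constant
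diffusion has $p=3$, $\kappa=0$ and $q=4$.

The process obeys \emph{detailed balance} if $P_t$ is self-adjoint with respect to
the stationary law. It obeys \emph{asymptotic detailed balance} if
\begin{equation}
b=-a\nabla U+o(|x|^p)\qquad(|x|\to\infty)
\label{adb}
\end{equation}
for a smooth $U\ge c|x|^q-C$ with $|\partial^\alpha U|\le C\jx^{q-|\alpha|}$ for
$|\alpha|\le2$. This leaves the lower order terms of the drift unrestricted.

The following facts are proved in Appendix~\ref{app:semigroup}. In a product such
as $P_tf_1P_tf_2$, each $P_t$ acts on everything to its right.

\begin{lemma}\label{lem:facts}
\begin{enumerate}
\item[(a)] There is a unique stationary law $\mu$. It has a positive density, the
stationary process is mixing, and $\int e^{\gamma|x|^q}d\mu<\infty$ for some
$\gamma>0$.
\item[(b)] For $k\ge2$ and $t>0$ the function $P_t\jx^k$ is bounded, and
$P_t\jx^k\le\jx^k+C_kt$.
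\item[(c)] The adjoint $P_t^*$ is injective on $L^2(\mu)$.
\item[(d)] Under Eq.~(\ref{adb}) there is a space $\cH=L^2(e^{-\psi}dx)$ with
$\psi\ge c|x|^q-C$, continuously embedded in $L^2(\mu)$, on which $P_t$ is a
compact analytic semigroup. The generalized eigenfunctions of its generator span a
dense subspace of $\cH$. For polynomials $f_j$, the $\cH$-valued function
$t\mapsto P_tf_1\cdots P_tf_n$ extends holomorphically to $|\arg t|<\pi/4$.
\end{enumerate}
\end{lemma}

From now on $X$ is stationary. It is recorded in $N$ channels as $S(t)=HX(t)$,
where $H$ is a real $N\times m$ matrix. Let $s_1,\dots,s_N$ be the components of
$Hx$, regarded as multiplication operators. A \emph{bracket} is one of the $s_i$,
or an iterated commutator of $L,s_1,\dots,s_N$ in which some $s_i$ occurs. The real
span of all brackets is a Lie algebra $\fg$ with $[L,\fg]\subset\fg$. The
\emph{bracket condition} reads:
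\begin{equation}
\text{every real polynomial has the form }\ \mathrm{const}+D1\ \text{ with }D\in\fg.
\label{bracket}
\end{equation}
Here $D1$ is the operator $D$ applied to the constant function. A process $S=HX$
satisfying Eqs.~(\ref{confine}) and (\ref{bracket}) will be called a
\emph{source}. If $H$ is not injective, a source need not be Markovian.

An equation with constant $a$ is said to \emph{decouple} if, in suitable linear
coordinates $x=(y,z)$ with both parts nonempty, $a$ is block diagonal and
$b=(b'(y),b''(z))$. Let $\cP_d$ denote the polynomials of degree at most $d$. The
next statement is proved in Appendix~\ref{app:brackets}.

\begin{proposition}\label{prop:bracket}
Let Eq.~(\ref{confine}) hold and let $H$ be injective.
\begin{enumerate}
\item[(a)] If $a$ is constant, $b$ is polynomial and the equation does not
decouple, then $S$ is a source. If such an equation decouples, then $S$ is a sum of
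at least two independent sources.
\item[(b)] Let $a$ be a quadratic polynomial. Suppose that $\cP_1$ and the entries
$a_{ij}$ span $\cP_2$, and that $\cP_2$ and the functions $\Gamma(x_i,a_{jk})$ span
$\cP_3$. Then $S$ is a source, whatever the drift. The two rank conditions hold
outside a proper algebraic subset of the quadratic matrices $a$.
\end{enumerate}
\end{proposition}

\section{Measurement noise}
\label{sec:noise}

The set of observation times is $\T=\R$ or $\T=\Delta\Z$. A \emph{noise} is any
stationary process $Y(t)\in\R^N$, $t\in\T$, with $\E e^{r|Y(0)|}<\infty$ for all
$r$. Its law is described by the generating functional
\begin{equation}
\Phi_Y(\xi)=\E\,e^{\xi\cdot Y},\qquad \xi\cdot Y=\sum_t\xi_t\cdot Y(t),
\end{equation}
where $\xi:\T\to\C^N$ has finite support. Sources have such functionals too.

A finite subset of $\T$ will be called a \emph{window}. Let $\cO$ be the ring of
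functions of $\xi$ that are entire in the variables of each window. It has no zero
divisors, and its units are the functions without zeros. A source $S$
\emph{divides} $Y$ if $\Phi_S$ divides $\Phi_Y$ in $\cO$, that is, if the quotient
is entire on each window. This is the case if $Y$ contains a copy of $S$ as an
independent summand. Such noise has to be excluded, since its summand could equally
well be counted as a signal.

The following class will turn out to be free of sources. A noise is called
\emph{ordinary} if it is a finite sum of independent noises, each of which is
\begin{itemize}
\item bounded, with arbitrary law and arbitrary dependence, or
\item infinitely divisible in all its finite-dimensional laws, or
\item finitely dependent, i.e., independent across gaps that exceed some fixed
length.
\end{itemize}
This includes telegraph noise, periodic interference with a random phase and
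signals from bounded chaotic systems. It also includes Gaussian noise with any
correlation function, and hence the noise of \cite{lehle12} with any relaxation
times.

\section{Noisy stochastic process}
\label{sec:noisy}

The recorded process is
\begin{equation}
X^*=S_1+\dots+S_k+Y,\qquad \Phi_{X^*}=\Phi_{S_1}\cdots\Phi_{S_k}\Phi_Y,
\label{model}
\end{equation}
with mutually independent sources $S_j$ and noise $Y$. The number $k\ge0$ is
unknown, as are the dimensions, the coefficients and the matrices $H$ of the
sources.

\begin{theorem}\label{thm:prime}
Let $S=HX$ be a source. Then $\Phi_S$ is a prime element of $\cO$ in each of the
following cases.
\begin{enumerate}
\item[(i)] $\T=\R$.
\item[(ii)] $\T=\Delta\Z$ with any $\Delta>0$, and $X$ obeys detailed balance.
\item[(iii)] $\T=\Delta\Z$, $X$ obeys asymptotic detailed balance, and $\Delta$
lies outside a countable set that depends on the source.
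\end{enumerate}
\end{theorem}

In these cases $\T$ is called \emph{admissible} for $S$. The countable set in (iii)
is the one constructed in Sec.~\ref{sec:sampling}.

\begin{theorem}\label{thm:unique}
Let $S_1+\dots+S_k+Y$ and $S'_1+\dots+S'_l+Y'$ be two processes of the form
(\ref{model}) with the same law on $\T$, and let $\T$ be admissible for all $k+l$
sources. Suppose that no $S_j$ divides $Y'$ and no $S'_j$ divides $Y$. This is
automatically true if $Y$ and $Y'$ are ordinary. Then $k=l$ and, after
renumbering, there are constant vectors $c_j$ such that
\begin{equation}
S'_j\overset{d}{=}S_j+c_j,\qquad Y'\overset{d}{=}Y-\sum_jc_j
\end{equation}
as processes on $\T$.
\end{theorem}

The proofs start with the units.

\begin{lemma}\label{lem:units}
If $S,S'$ are sources and $\Phi_{S'}/\Phi_S$ is a unit, then
$S'\overset{d}{=}S+c$ for a constant $c$. The functional $\Phi_S$ itself is not a
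unit.
\end{lemma}

\begin{proof}
Write the quotient as $e^g$ with $g(0)=0$. By Lemma~\ref{lem:facts}(a), both
functionals have order at most $q/(q-1)<2$ on every complex line through the
origin. By Hadamard's theorem $g$ is linear on each such line. So it equals its
differential at the origin, $c\cdot\sum_t\xi_t$, where $c=\E S'(0)-\E S(0)$.
The same argument with $S'=0$ shows that $\Phi_S$ can be a unit only if $S$ is
constant. This is impossible, because $H\ne0$ and $\mu$ has a density.
\end{proof}

Fix a source and write $\Phi=\Phi_S$. In each window the zero set of $\Phi$ is a
locally finite union of irreducible hypersurfaces, called \emph{sheets}. Each sheet
has an entire defining function which divides every entire function vanishing on
the sheet \cite{gunning}. When the window is enlarged, a sheet is contained in a
sheet of the larger window.

A zero $\xi$ of $\Phi$ is called \emph{plain} if, in some window containing its
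support, $\Phi$ is not a product of two entire functions that both vanish at $\xi$.
The same then holds in all larger windows. In these windows exactly one sheet passes
through $\xi$, and $\Phi$ is its defining function times a factor that is nonzero
at $\xi$.

\begin{lemma}\label{lem:plain}
If all zeros of $\Phi$ are plain, then $\Phi$ is prime.
\end{lemma}

\begin{proof}
For zeros $\xi,\eta$ write $\xi\sim\eta$ if they lie on a common sheet in some
window. Since all zeros are plain, this is an equivalence relation. Let $\eta_T$ be
$\eta$ shifted in time by $T\in\T$. It will be shown that $\xi\sim\eta_T$ for all
large $T$. Applied also to the pair $(\eta,\eta)$, this gives $\xi\sim\eta$.

By mixing and local boundedness,
\begin{equation}
\phi_T(u,v):=\Phi(u\xi+v\eta_T)\longrightarrow\Phi(u\xi)\,\Phi(v\eta)
\qquad(T\to\infty)
\end{equation}
locally uniformly on $\C^2$, with equality on the two axes. Choose a closed disc
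$K$ centered at $1$ in which $\Phi(u\xi)$ and $\Phi(u\eta)$ vanish only for $u=1$.
Choose a compact connected set $\Sigma\supset\partial K\cup\{0\}$ on which neither
vanishes. For large $T$ the function $\phi_T$ has no zero on $\Sigma\times\Sigma$.

Take a sheet through $\xi$ and a sheet through $\eta_T$. Let $f(u,v)$ and $g(u,v)$
be their defining functions, evaluated at $u\xi+v\eta_T$. Both divide $\phi_T$.
The number of zeros of $f(\cdot,v)$ in $K$ is constant for $v\in\Sigma$, and it is
positive because $f(1,0)=0$. The number of zeros of $f(u,\cdot)$ in $K$ is constant
for $u\in\Sigma$. If this second number is positive, setting $u=0$ gives
$f(0,1)=0$, and $\xi\sim\eta_T$ follows. It may therefore be assumed that $f$ has
no zero on $\partial K\times K$ and, symmetrically, that $g$ has no zero on
$K\times\partial K$.

Then $f(\cdot,v)$ has the same number $n\ge1$ of zeros $u_i(v)\in K$ for every
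$v\in K$. For $0\le\theta\le1$ the symmetric product
\begin{equation}
r_\theta(v)=\prod_{i=1}^n g\bigl(1+\theta(u_i(v)-1),\,v\bigr)
\end{equation}
is holomorphic in $v$, continuous in $\theta$ and nonzero on $\partial K$. The
function $r_0=g(1,\cdot)^n$ has a zero in $K$, by the count for $g$ that is
symmetric to the one just made for $f$. Hence $r_1$ has one too. So the two sheets
meet, and $\xi\sim\eta_T$ by transitivity.

Now suppose that $\Phi$ divides $\Psi\Psi'$ but neither factor. Then $\Psi/\Phi$
fails to be holomorphic at some zero $\xi$, in some window and hence in all larger
ones. Since $\xi$ is plain, in all large windows $\Psi$ does not vanish identically
on the sheet through $\xi$. The same holds for $\Psi'$ and some zero $\eta$. In a
large window these two sheets coincide. The product $\Psi\Psi'$ vanishes on this
irreducible set, so one factor does. This contradiction and Lemma~\ref{lem:units}
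complete the proof.
\end{proof}

\section{Short-time expansion at a zero}
\label{sec:pulses}

\subsection{A test for products}

Let $f$ be a formal power series in $z=(z_1,z_2,z_3)$, and let $\fm$ be the ideal
of series without constant term. Let $d_r(f)$ be the codimension of the ideal
generated by $\fm^r$ and the three derivatives of $f$. The series is called
\emph{degenerate} if $d_r(f)\ge r$ for all $r$.

Each of these inequalities bounds the rank of a matrix whose entries are linear in
finitely many coefficients of $f$. Degeneracy thus means that a fixed family of
homogeneous polynomials in the coefficients vanishes. These will be called
\emph{the minors}. In particular, degeneracy is preserved under scalar multiples
and under coefficientwise limits.

A product $f=FG$ with $F,G\in\fm$ is degenerate. Indeed, its derivatives lie in the
ideal $(F,G)$, which contains no power of $\fm$ because there are three variables.
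By Nakayama's lemma $d_r$ is then strictly increasing. In contrast,
$z_1^k+z_2^k+z_3^k$ is not degenerate for any $k\ge1$, since $d_r\le(k-1)^3$.

Let $\cM$ be the set of nonzero complex measures on $\R^m$ with total mass zero and
with all exponential moments finite. For $\nu\in\cM$, a step $\delta>0$ and linear
maps $\lambda_j:\C^3\to\C^N$, consider the formal series
\begin{equation}
f(z)=\nu\Bigl(P_\delta\,e^{\lambda_1(z)\cdot s}\cdots
P_\delta\,e^{\lambda_n(z)\cdot s}\Bigr).
\label{test}
\end{equation}
Its coefficients are linear combinations of moments
$\nu(P_\delta f_1\cdots P_\delta f_n)$ with polynomials $f_j$. The step $\delta$ is
said to \emph{resolve} $\nu$ if one of these series is not degenerate. Setting some
$\lambda_j$ to zero shows that, for every integer $l\ge1$,
\begin{equation}
\delta\text{ resolves }\nu\quad\text{if}\quad
l\delta\text{ resolves }\nu\quad\text{or}\quad
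\delta\text{ resolves }\nu P_{l\delta}.
\label{inherit}
\end{equation}

Let $\xi$ be a zero of $\Phi$, and let $t\in\T$ be no earlier than any time in its
support. Define
\begin{equation}
\nu_{\xi,t}(\varphi)=\E\bigl[e^{\xi\cdot S}\varphi(X(t))\bigr].
\end{equation}
This measure has mass $\Phi(\xi)=0$ and a density in $L^2(\mu)$. The density arises
from the constant $1$ by alternately multiplying with exponentials and applying
operators $P^*_\tau$. It is nonzero by Lemma~\ref{lem:facts}(c), so
$\nu_{\xi,t}\in\cM$.

For this measure and $\delta\in\T$, the series (\ref{test}) is the Taylor series of
$\Phi$ at $\xi$ under perturbations $\lambda_j(z)$ placed at the times $t+j\delta$.
If $\xi$ were not plain, all these series would be products and hence degenerate.
By Lemma~\ref{lem:plain}, Theorem~\ref{thm:prime} therefore follows from the
statement
\begin{equation}
\text{every }\nu_{\xi,t}\text{ is resolved by some positive }\delta\in\T.
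\label{goal}
\end{equation}

\subsection{Pulse trains}

Time cannot be run backwards, so commutators cannot be produced by the usual
back-and-forth products. Complex amplitudes make up for this.

\begin{lemma}\label{lem:train}
Regard $L,s_1,\dots,s_N$ as free non-commuting symbols and discard all words longer
than $M$. For each bracket $D$ of length $M$ there are $n$ and
$\omega_1,\dots,\omega_n\in\C^N$ with
\begin{equation}
e^Le^{\omega_1\cdot s}\cdots e^Le^{\omega_n\cdot s}=e^{nL}+D.
\label{train}
\end{equation}
\end{lemma}

\begin{proof}
The brackets span a complex nilpotent Lie algebra $\mathfrak n$, and
$G=\exp\mathfrak n$ is a connected algebraic group. Put $s(j)=e^{jL}se^{-jL}$, and
let $R_n\subset G$ be the set of all products
$e^{\omega_1\cdot s(1)}\cdots e^{\omega_n\cdot s(n)}$. The left side of
Eq.~(\ref{train}) is such a product times $e^{nL}$. Since $e^De^{nL}=e^{nL}+D$, it
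suffices to show that $R_n=G$ for some $n$.

The Zariski closures of the $R_n$ are irreducible and increasing. So they equal a
fixed set $R$ for $n\ge n_0$. For $j>n_0$ it follows that
$Re^{\omega\cdot s(j)}=R$ for all $\omega$. Each $s_i(j)$ is a polynomial in $j$
with coefficients $(\mathrm{ad}\,L)^ls_i/l!$. Hence the $s_i(j)$ with $j>n_0$ span
these coefficients, which generate $\mathfrak n$. The right stabilizer of $R$ is
therefore $G$, and $R=G$.

By Chevalley's theorem $R_{n_0}$ contains a dense open subset of $G$. The product
of two such subsets is all of $G$. Thus
$R_{2n_0}=R_{n_0}\,e^{n_0L}R_{n_0}e^{-n_0L}=G$.
\end{proof}

\begin{lemma}\label{lem:small}
Every $\nu\in\cM$ is resolved by all sufficiently small steps.
\end{lemma}

\begin{proof}
A nonzero measure with exponential moments does not annihilate all polynomials.
Since $\nu(1)=0$, Eq.~(\ref{bracket}) gives a bracket $D$ with $\nu(D1)\ne0$. Let
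it have length $M$ and contain $k\ge1$ letters $s_i$. Take $\omega_1,\dots,\omega_n$
from Lemma~\ref{lem:train}. In Eq.~(\ref{test}) use three consecutive trains of $n$
pulses, with amplitudes $\delta z_1\omega_j$, $\delta z_2\omega_j$ and
$\delta z_3\omega_j$, respectively.

If all derivatives of $\varphi$ are polynomially bounded, It\^o's formula and
Lemma~\ref{lem:facts}(b) give
\begin{equation}
P_\delta\varphi=\sum_{l=0}^M\frac{\delta^l}{l!}L^l\varphi+O(\delta^{M+1}),
\end{equation}
with a remainder that is polynomially bounded in $x$. Such bounds survive
multiplication by polynomials and further applications of $P_\delta$. Each
coefficient of $f$ can therefore be expanded in $\delta$ by formally writing
$P_\delta=e^{\delta L}$.

Substitute $\delta L$ for $L$ and $\delta z_is$ for $s$ in Eq.~(\ref{train}). The
$i$th train then contributes $e^{n\delta L}+\delta^Mz_i^kD+O(\delta^{M+1})$. With
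$L1=0$ and $\nu(1)=0$ one obtains, coefficient by coefficient,
\begin{equation}
\delta^{-M}f(z)\longrightarrow\nu(D1)\,(z_1^k+z_2^k+z_3^k)\qquad(\delta\to0).
\end{equation}
Some minor of the limit is nonzero. The same minor of $f$ is nonzero for all small
$\delta$.
\end{proof}

This proves Eq.~(\ref{goal}) for $\T=\R$, and with it case (i) of
Theorem~\ref{thm:prime}.

\section{Equidistant time series}
\label{sec:sampling}

Now $\T=\Delta\Z$, and small steps are not available. They will be reached by
analytic continuation. Let $\nu=\nu_{\xi,t}$.

\subsection{Detailed balance}

For a polynomial $\varphi$ and $\tau>0$, the operator $g\mapsto P_\tau(\varphi g)$
is bounded on $L^2(\mu)$. This follows from
$|P_\tau(\varphi g)|^2\le(P_\tau|\varphi|^2)(P_\tau|g|^2)$ and
Lemma~\ref{lem:facts}(b). By self-adjointness, $P_\delta$ is a holomorphic family of
contractions for $\mathrm{Re}\,\delta>0$. Write
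$P_\delta\varphi=P_{\delta-\tau}P_\tau\varphi$ in each factor of the moments. It
follows that, for fixed $\lambda_j$, every minor of Eq.~(\ref{test}) is holomorphic
for $\mathrm{Re}\,\delta>0$ and bounded for $\mathrm{Re}\,\delta>\Delta/2$.

By Lemma~\ref{lem:small} one of these functions is not identically zero. It cannot
vanish at all points $l\Delta$, because these violate the Blaschke condition for a
half-plane. So some $l\Delta$ resolves $\nu$. This proves Eq.~(\ref{goal}) in
case (ii).

\subsection{Asymptotic detailed balance}

Take $\cH$ from Lemma~\ref{lem:facts}(d). Its dual $\cH'$ consists of measures with
all exponential moments, and it contains $\nu$. For real $\sigma$, let
$E_\sigma\subset\cH'$ be the sum of the generalized eigenspaces of the transposed
generator whose eigenvalues have real part $\sigma$. These spaces have finite
dimension, and only countably many are nonzero. A step is called \emph{exceptional}
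if it fails to resolve some $w\in E_\sigma\cap\cM$, for some $\sigma$.

There are only countably many exceptional steps. To see this, fix $\sigma$, and let
$\Pi$ be the compact projective space of lines in $\{w\in E_\sigma:w(1)=0\}$. The
minors are homogeneous polynomials in $w$ and are holomorphic in the sector
$|\arg\delta|<\pi/4$. Their common zeros, for all choices of the $\lambda_j$, form
an analytic subset of the product of $\Pi$ and the sector. By Remmert's proper
mapping theorem \cite{gunning}, its projection to the sector is either discrete or
the whole sector.

Suppose it were the whole sector. Then the sets $\Pi_n\subset\Pi$ of lines not
resolved by the step $2^{-n}$ would be nonempty and compact. By Eq.~(\ref{inherit})
they decrease with $n$, so they would have a common point. This contradicts
Lemma~\ref{lem:small}.

Now let $\Delta$ be non-exceptional. Since the generalized eigenfunctions are
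complete, $\nu$ has a nonzero spectral component in some $E_\sigma$. Take the
largest such $\sigma$, and call the component $w_0$. For large $\tau$ and some
$c,\varepsilon>0$,
\begin{equation}
\|w_0P_\tau\|\ge ce^{\sigma\tau},\qquad
\|(\nu-w_0)P_\tau\|=O\bigl(e^{(\sigma-\varepsilon)\tau}\bigr).
\end{equation}
A subsequence of $\nu P_{l\Delta}/\|\nu P_{l\Delta}\|$ therefore converges in
$\cH'$ to some $w\in E_\sigma\cap\cM$. The step $\Delta$ resolves $w$, and the
minors are continuous on $\cH'$. So $\Delta$ resolves some $\nu P_{l\Delta}$, and
by Eq.~(\ref{inherit}) it resolves $\nu$. This proves Eq.~(\ref{goal}) in case
(iii) and completes the proof of Theorem~\ref{thm:prime}.

\section{Extracting the sources and the noise}
\label{sec:extract}

\begin{lemma}\label{lem:ordinary}
If $\T$ is admissible for a source $S$, then $S$ divides no ordinary noise.
\end{lemma}

\begin{proof}
Because $\Phi_S$ is prime, the three types of noise can be treated separately.
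Suppose that $\Phi_S$ divides $\Phi_Y$.

If $Y$ is infinitely divisible, the L\'evy-Khintchine formula extends to complex
arguments (Theorem 25.17 of \cite{sato}). So $\Phi_Y$ has no zeros, whereas
$\Phi_S$ has some by Lemma~\ref{lem:units}.

Let $Y$ be bounded. Choose a real vector $e$ with $H^te\ne0$, and let $Z$ be the
difference of two independent copies of $e\cdot S(0)$. The even function
$\phi(u)=\E e^{uZ}$ has order less than two and divides a nonzero function of
exponential type. It thus has $O(r)$ zeros $\pm u_j$ of modulus at most $r$.
Hadamard's theorem gives $\phi(u)=\prod_j(1-u^2/u_j^2)$, and hence
$|\phi(u)|\le e^{C|u|}$. Then $Z$ is bounded. This is impossible, since $\mu$ has a
positive density.

Let $Y$ be finitely dependent, and let $\xi$ be a zero of $\Phi_S$ in a window $I$.
Choose $t\in\T$ so late that the noise after $t$ is independent of the noise on
$I$. For any window $J$ after $t$, the functional $\Phi_Y$ on $I\cup J$ is a
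function of the $I$-variables times a function of the $J$-variables. The second
factor equals one at the origin. A sheet of $\Phi_S$ through $\xi$ is also a sheet
of $\Phi_Y$, so it is a cylinder in the $J$-variables. Thus
$\Phi_S(\xi+\eta)=0$ for all $\eta$ supported after $t$. All series (\ref{test})
for $\nu_{\xi,t}$ with $\delta\in\T$ then vanish, contrary to Eq.~(\ref{goal}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unique}]
The assertion about ordinary noises is Lemma~\ref{lem:ordinary}. By assumption
\begin{equation}
\Phi_{S_1}\cdots\Phi_{S_k}\Phi_Y=\Phi_{S'_1}\cdots\Phi_{S'_l}\Phi_{Y'}.
\end{equation}
If $k\ge1$, the prime $\Phi_{S_1}$ does not divide $\Phi_{Y'}$, so it divides some
$\Phi_{S'_j}$. The latter is prime as well, so the quotient is a unit.
Lemma~\ref{lem:units} gives $S'_j\overset{d}{=}S_1+c_1$. Cancel this pair and
repeat. No source can be left over on either side, since it would divide the noise
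on the other side. What remains is the stated relation between $Y$ and $Y'$.
\end{proof}

If $H$ is injective, $S$ is itself a Langevin process on the range of $H$, and its
drift and diffusion functions can be recovered from its law. In case (i) they are
the usual limits of the conditional moments. In case (ii) they follow from
$L=\Delta^{-1}\log P_\Delta$, where the logarithm is the self-adjoint one. In case
(iii) only the law of the sampled source is claimed.

If the noise is ergodic, so is $X^*$, because the sources are mixing. One infinite
record then determines the law of $X^*$. Case (i) does not require a high mean
sampling rate. For noise that is continuous in probability, the joint law of the
samples and their time stamps under independent Poisson sampling, at any rate,
determines all finite-dimensional laws.

\section{Application to model systems}
\label{sec:examples}

A first example is the Stuart-Landau oscillator in $\C=\R^2$,
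\begin{equation}
dZ=\bigl[(\alpha+i\omega)Z-(1+i\beta)|Z|^2Z\bigr]dt+dW.
\end{equation}
It satisfies Eq.~(\ref{confine}). The leading part of $x\cdot b$ is $-|x|^4$, which
is not a sum of functions of two orthogonal coordinates. So the equation does not
decouple, and $Z$ is a source. Case (i) applies for all parameters, case (iii) for
$\beta=0$, and case (ii) for $\beta=\omega=0$. In particular, the law at all times
of a sum of such oscillators and an ordinary noise determines the parameters of
each oscillator. Replacing $\omega$ by $\omega+2\pi/\Delta$ leaves the law on
$\Delta\Z$ unchanged. So in case (iii) the drift cannot be recovered in general,
even without measurement noise.

A second example is observed only partially. In the coordinates $(x,y)$ let $a=\Id$,
let $b$ be $-\nabla U$ plus an arbitrary linear field, where
$U=(x^4+x^3y+y^4)/4$, and let only $x$ be recorded. In the notation of
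Appendix~\ref{app:brackets}, the commutator $[D_1,D_2]$ is constant, so
\begin{equation}
(\mathrm{ad}\,D_1)^5L=-\tfrac12\,\partial_x^5V.
\end{equation}
This is an affine function. It involves $y$, because $V$ contains the term
$\frac32x^5y$. Hence $y\in\fg$, and $\fg$ is the same as under full observation.
The Hessians of $U$ at $(1,0)$ and $(0,1)$ do not commute, so the equation does not
decouple. The single coordinate $x(t)$ is therefore a source, and cases (i) and
(iii) apply.

Linear directions, by contrast, can destroy uniqueness. The four-dimensional test
system of \cite{lehle12}, which does not satisfy Eq.~(\ref{confine}), contains a
coordinate with $dz=-z\,dt+\sqrt{(1+x^2)/2}\,dW$ that does not act back on the
others. Adding to $z$ an independent Ornstein-Uhlenbeck process of relaxation time
one merely raises $D^{(2)}_{33}$ by a constant. The added term can be counted as
signal or as Gaussian noise. For that system a restriction on the noise
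correlations, like the one made in \cite{lehle12}, is indispensable.

\section{Conclusions}

For elliptic, strongly confined Langevin processes that satisfy the bracket
condition, the distinction between dynamics and ordinary measurement noise is fixed
by the law of the data on any admissible set of times. It does not depend on the
noise being Gaussian or fast, and it persists when an unknown number of such
processes are superposed. For fully observed systems with constant diffusion and
confining polynomial drift the description in continuous time is complete: the
prime factors are the subsystems that cannot be decoupled further.

Several questions are left open. One is equidistant sampling without asymptotic
detailed balance, or at an exceptional step. Others are a bracket criterion for
constant diffusion with non-polynomial drift, degenerate diffusion, and noise
without exponential moments. A practical estimator and its accuracy also remain to
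be found.

\appendix

\section{Properties of the semigroup}
\label{app:semigroup}

This appendix proves Lemma~\ref{lem:facts}. Put $\ell=p+q-1=2p-2\kappa$. If
Eq.~(\ref{adb}) holds, take $U$ from there. Otherwise take $U=\gamma\jx^q$ with a
small $\gamma>0$. In both cases Eq.~(\ref{confine}) gives, for $0<\beta<2$,
\begin{equation}
W_\beta:=e^{-\beta U}L(e^{\beta U})
=\beta\,b\cdot\nabla U+\tfrac12\beta^2\,\Gamma(U,U)+O(\jx^{p-1})
\le C_\beta-c_\beta\jx^\ell.
\label{lyap}
\end{equation}

(a) By Eq.~(\ref{lyap}), $e^{\beta U}$ is a Lyapunov function. The standard theory
of elliptic diffusions \cite{khasminskii} gives non-explosion, a unique stationary
law with a smooth positive density $\rho$, mixing, and
$\int e^{\beta U}d\mu<\infty$.

A pointwise bound will also be needed. Rescale a ball of radius
$\langle x_0\rangle^{-p}$ about $x_0$ to unit size. The stationary Fokker-Planck
equation, suitably normalized, then has ellipticity constants and coefficient bounds
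independent of $x_0$. The oscillation of $U$ on the ball is bounded as well. By
Harnack's inequality \cite{gilbarg}, $\rho(x_0)$ is at most a constant times the
average of $\rho$ over the ball. Polynomial factors can be absorbed by lowering
$\beta$, so
\begin{equation}
\rho\le C_\beta e^{-\beta U}\qquad(0<\beta<2).
\label{density}
\end{equation}

(b) One has $L\jx^k\le C-c\jx^{k+p-1}$. By Jensen's inequality, $y(t)=P_t\jx^k$
satisfies $y'\le C-cy^{1+(p-1)/k}$. Both assertions follow, since $p>1$.

(c) For $0<\beta<1$ let $\cH_\beta=L^2(e^{-2\beta U}dx)$. By Eq.~(\ref{density}) it
embeds continuously in $L^2(\mu)$. On this space $L$ is unitarily equivalent to the
operator
\begin{equation}
\tfrac12\nabla\cdot a\nabla+v\cdot\nabla+W_\beta,\qquad
v=b+\beta a\nabla U-\tfrac12\nabla\cdot a,
\end{equation}
on $L^2(dx)$. The quadratic form $Q$ of its negative satisfies
\begin{equation}
\begin{aligned}
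\mathrm{Re}\,Q(u)&=\int\tfrac12\Gamma(u,\bar u)
+\bigl(\tfrac12\nabla\cdot v-W_\beta\bigr)|u|^2,\\
|\mathrm{Im}\,Q(u)|^2&\le\int\Gamma(u,\bar u)\ \int(v\cdot a^{-1}v)\,|u|^2.
\end{aligned}
\label{form}
\end{equation}
Here $\nabla\cdot v=O(\jx^{p-1})$, and both $W_\beta$ and $v\cdot a^{-1}v$ are
$O(\jx^\ell)$. After adding a multiple of $\|u\|^2$, the form is therefore bounded
and coercive on the completion of $C_c^\infty$ under
$\int\Gamma(u,\bar u)+\jx^\ell|u|^2$. It generates an analytic semigroup
\cite{kato}. This semigroup is $P_t$, because both are limits of the Dirichlet
semigroups on expanding balls: test functions are a form core, and there is no
explosion.

Let $P^*_\tau h=0$ and $\varphi\in C_c^\infty$. The function
$t\mapsto\int h\,P_t\varphi\,d\mu$ is analytic for $t>0$ and vanishes for
$t\ge\tau$. Letting $t\to0$ gives $h=0$.

(d) Under Eq.~(\ref{adb}), $\Gamma(U,U)$ is of exact order $|x|^\ell$ at infinity,
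and
\begin{equation}
v\cdot a^{-1}v=\bigl((1-\beta)^2+o(1)\bigr)\Gamma(U,U),\qquad
-W_\beta=\bigl(\beta-\tfrac12\beta^2+o(1)\bigr)\Gamma(U,U).
\end{equation}
By Eq.~(\ref{form}), the suitably shifted form takes its values in a sector of
opening $O(1-\beta)$. The numerical range of the corresponding resolvent lies in a
sector of the same opening. The form domain embeds in that of the harmonic
oscillator. So the resolvent is compact, with singular values $O(n^{-1/(2m)})$, and
$P_t$ is compact.

A compact operator has a complete system of generalized eigenvectors if, for some
$r\ge1$, its numerical range lies in a sector with vertex zero and opening at most
$\pi/r$, and its singular values are $o(n^{-1/r})$ (Sec.~V.6 of \cite{gohberg}).
This applies with $r=2m+1$ for all $\beta$ in some interval $(\beta_1,1)$. After
increasing $\beta_1$, all these semigroups are also holomorphic for
$|\arg t|<\pi/4$.

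Fix $\beta_0\in(\beta_1,1)$ and put $\cH=\cH_{\beta_0}$. Multiplication by a
polynomial is bounded from $\cH_\beta$ to $\cH_{\beta'}$ for $\beta<\beta'$.
Passing through a chain of such spaces that ends in $\cH$ shows that
$P_tf_1\cdots P_tf_n$ is holomorphic.

\section{The bracket condition}
\label{app:brackets}

This appendix proves Proposition~\ref{prop:bracket}. Let $\cA$ be the space of real
polynomials which, up to a constant, belong to $\fg$ as multiplication operators.
It contains $\cP_1$ because $H$ is injective. It is closed under $\Gamma$ because
$[[L,u],v]=\Gamma(u,v)$. Equation~(\ref{bracket}) holds if $\cA$ contains all
polynomials.

\subsection{Constant diffusion}

Choose coordinates with $a=\Id$. Then
\begin{equation}
D_j:=[L,x_j]=\partial_j+b_j,\qquad
L=\tfrac12\sum_jD_j^2-\tfrac12V,\qquad V=|b|^2+\nabla\cdot b.
\end{equation}
Commutators with $D_j$ show that $1\in\fg$ and that $\cA$ is closed under
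differentiation. By Eq.~(\ref{confine}), the degree $p$ of $b$ is odd and at least
three, and the leading part of $b$ vanishes only at the origin. Hence
$\partial_e^6V\not\equiv0$ for every real direction $e\ne0$.

Conjugating all operators with $e^\chi$, for a polynomial $\chi$, does not change
$\cA$. In such a \emph{gauge}, with $A=b-\nabla\chi$,
\begin{equation}
D_j=\partial_j+A_j,\qquad L=\tfrac12\nabla^2+A\cdot\nabla+W,\qquad
2W=|A|^2+\nabla\cdot A-V.
\end{equation}
If $\partial_e\in\fg$ and $\partial_e^3A=0$, then
$(\mathrm{ad}\,\partial_e)^3L=\partial_e^3W$ lies in $\cA$, and
$2\partial_e^6W=-\partial_e^6V\not\equiv0$. So in any gauge
\begin{equation}
\partial_e\in\fg\ \text{ and }\ \partial_e^3A=0
\quad\Longrightarrow\quad\partial_e^3\cA\ne\{0\}.
\label{dagger}
\end{equation}

\emph{Step 1: $|x|^2\in\cA$.} Let $J$ be the space of Hessians of elements of
$\cA\cap\cP_2$. Closure under $\Gamma$ makes $J$ closed under $MM'+M'M$. It thus
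contains the spectral projections of its elements for nonzero eigenvalues. A sum of
squares shows that it contains the orthogonal projection onto the span $F$ of all
their ranges.

Let $y$ be the $F$-component of $x$. Then $|y|^2\in\cA$, so $y\cdot\nabla_y$
preserves $\cA$, and $\cA$ is graded by the degree in $y$. If an element of $\cA$
has degree at least two, differentiating it down to degree two shows that its
leading part depends on $y$ only. If it is also homogeneous in $y$, it therefore
depends on $y$ only. So $\cA\subset\R[y]+\cP_1$.

Suppose that $0\ne e\perp F$. Then $\partial_e^2\cA=\{0\}$. In a gauge with
$e\cdot A=0$ one has $\partial_e\in\fg$ and
$\partial_eA_j=[\partial_e,D_j]\in\cA$, so that $\partial_e^3A=0$. This contradicts
Eq.~(\ref{dagger}). Hence $F=\R^m$.

\emph{Step 2: cubic forms.} From now on use the gauge with
$x\cdot\nabla\chi=x\cdot b$, so that $x\cdot A=0$. Then
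$[L,|x|^2]=2x\cdot\nabla+m$ lies in $\fg$. So $\fg$ contains the homogeneous parts
of its elements, where $x_j$ has degree $1$ and $\partial_j$ has degree $-1$.
Applied to $D_j$ and to $[x\cdot\nabla,L]$, this gives
$\partial_j,\nabla^2\in\fg$ and $A_j\in\cA$.

If $\partial_e^3\cA=\{0\}$ for some $e\ne0$, then $\partial_e^3A=0$, contrary to
Eq.~(\ref{dagger}). Taking homogeneous parts and derivatives, one finds for each
$e\ne0$ a cubic form in $\cA$ whose symmetric tensor $T$ has $T(e,e,e)\ne0$.

\emph{Step 3: monomials.} Write $\Id$ as a sum of a maximal number of nonzero,
mutually orthogonal projections $\pi_i\in J$. For $M\in J$ the matrix $\pi_iM\pi_i$
lies in $J$, and by maximality it is a multiple of $\pi_i$. Take $e\ne0$ in the
range of $\pi_i$, and $T$ as in Step 2. All slices of $T$ lie in $J$. So on this
range $T(u,v,w)=\lambda(u)\,v\cdot w$, with $\lambda(e)\ne0$. For $v\perp e$ in the
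range, symmetry gives $\lambda(e)|v|^2=\lambda(v)\,e\cdot v=0$. Thus every $\pi_i$
has rank one.

In the corresponding orthonormal coordinates $x_i^2\in\cA$, and commuting with
$\nabla^2$ gives $x_i\partial_i\in\fg$. So $\cA$ is spanned by monomials, and it
contains each $x_i^3$. Call $i$ and $j$ linked if $x_ix_j\in\cA$. This is an
equivalence relation, because $\Gamma(x_ix_j,x_jx_k)=x_ix_k$ for distinct indices.
By differentiation, a monomial in $\cA$ involves only one class.

Conversely, $\Gamma(x_i^3,\cdot)$ produces all powers of $x_i$, and
$\Gamma(x_ix_j,\cdot)=x_j\partial_i+x_i\partial_j$ transfers exponents between
linked variables. So $\cA$ is spanned exactly by the monomials that involve a
single class. If there is only one class, Eq.~(\ref{bracket}) follows.

\emph{Step 4: several classes imply decoupling.} The function
$[L-\frac12\nabla^2,x_i^2]=2x_iA_i$ lies in $\cA$. So $A_i$ depends only on the
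variables in the class of $i$. For $i,k$ in different classes it follows that
\begin{equation}
[x_i\partial_i,[x_k\partial_k,L]]=x_ix_k\,\partial_i\partial_kW.
\end{equation}
This function lies in $\cA$ and must therefore vanish.

Let $y$ be the variables of one class and $z$ the remaining ones. Then
$V=V'(y)+V''(z)$. The operator $L'=\sum D_i^2-V'$, where the sum runs over the
$y$-variables, commutes with $L$. Return to the original gauge, in which $L1=0$,
and let $b'$ be the $y$-part of $b$. The polynomial
\begin{equation}
L'1=|b'|^2+\nabla_y\cdot b'-V'(y)
\end{equation}
is annihilated by $L$. It is thus invariant under $P_t$, and constant by mixing. If
$b'$ had degree $d>0$ in $z$, the first term would have degree $2d$ in $z$ and the
others degree at most $d$. So $b'=b'(y)$, and likewise $b''=b''(z)$. The equation
decouples.

Finally, consider any equation that decouples. Its stationary subsystems are
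independent, by uniqueness of the stationary law. Each satisfies
Eq.~(\ref{confine}) in suitable coordinates, as is seen by restricting the bound on
$x\cdot b$ to its subspace. Induction on the dimension completes the proof of (a).

\subsection{Quadratic diffusion}

The rank conditions give $\cP_3\subset\cA$. The product rule yields
\begin{equation}
\Gamma(fx_i,gx_j)+\Gamma(fx_j,gx_i)-\Gamma(fx_ix_j,g)-\Gamma(f,gx_ix_j)
=2fg\,a_{ij}.
\end{equation}
Suppose that $\cP_d\subset\cA$ with $d\ge3$. Taking $f\in\cP_{d-2}$ and $g\in\cP_1$
shows that $a_{ij}\cP_{d-1}\subset\cA$. The quadratic parts of the $a_{ij}$ span
all quadratic forms, so $\cP_{d+1}\subset\cA$. By induction $\cA$ contains all
polynomials.

The rank conditions fail on an algebraic set, and one example shows that this set
is proper. For $a=(1+|x|^2)\Id+xx^t$ the quadratic parts
$|x|^2\delta_{ij}+x_ix_j$ span all quadratic forms. It then suffices that the cubic
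parts of the $\Gamma(x_i,x_jx_k)$ span all cubic forms. These parts are
$|x|^2(\delta_{ij}x_k+\delta_{ik}x_j)+2x_ix_jx_k$. The choices $i\notin\{j,k\}$
give all cubic monomials except the pure cubes, and $i=j=k$ supplies those. This
proves (b).

\end{document}
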